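# A short proof of the probabilistic capacity bound for resource sharing linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract—** A fixed supply of $p$ resources is divided among $m$ independent, identically distributed agents by a linear program in standard form. Suppose that, for every number of agents, the program has a unique minimizer almost surely. Falsone, Margellos, Garatti and Prandini used scenario theory to obtain a binomial tail bound for the probability that one more agent changes the allocation. We give a short direct proof of their theorem, with no non-degeneracy assumption. It uses linear programming duality and the fact that a bounded random variable is determined in law by its moments. One uniform random number per agent both removes degeneracy and ranks the agents, and the bound then follows by symmetry. If we assume only that the dual program is almost surely feasible for every number of agents, the same bound holds for the probability that a new agent lowers the optimal cost.

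## I. INTRODUCTION

When many agents draw on common resources, one would like to know at what point further participants stop affecting the allocation. The question arises, for example, in demand side management [1]. Falsone, Margellos, Garatti and Prandini [2] answered it for linear programs with i.i.d. agents and almost surely unique minimizers. Their bound depends only on the numbers of agents and resources.

The proof in [2] identifies a dual solution through an optimal basis and applies the theorem of Campi and Garatti [3], which carries most of the difficulty. That theorem is proved in three stages: a moment computation for fully supported programs, an extension by means of "ball solutions", and a "heating and cooling" argument for degenerate programs.

Other derivations are available under non-degeneracy hypotheses [4], [5], and Calafiore [6, Corollary 4.6] has recently given a compact abstract one. Degeneracy is a real obstacle for such arguments: for general decision rules, knowing that $p$ observations always determine the solution does not imply the bound [7]. Zhang and Yang have also extended the theorem of [3] to feasible sets with empty interior. We know their result only through [7, Section 1.2], and make no comparison with its proof.

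We prove the theorem of [2] directly, degenerate cases included. Each agent receives one uniform random number, which is used twice. Added to the agent's costs, it ensures that at most $p$ agents have a tight dual constraint. Used as a label, it completes these agents to a group of exactly $p$. By symmetry the group is uniformly distributed, and this gives the binomial tail. A single inequality between costs transfers the result to the original program.

The ingredients have a history. Dualizing is the idea of [2]. Random perturbation of the constraints and identification of a law by its moments come from [3]. Completing a basis to a fixed size goes back to Gärtner and Welzl [8], and is done with random labels in [9] and [6]. The latter is the closest precedent for our Proposition 3. Quadratic regularization of linear programs is classical [10]. Our contribution is to merge these devices into one construction that needs no bases, support constraints, Helly-type theorem or convergence of minimizers.

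Section II sets up the problem, and Section III proves two facts about a perturbed dual program. Section IV proves the theorem and compares the argument with earlier ones. Section V concludes.

## II. PROBLEM STATEMENT

Fix $p\ge1$ and $b\in\mathbb R^p$. Agent $i$ is a tuple $\delta_i=(n_i,c_i,A_i)$ with $n_i\ge1$, $c_i\in\mathbb R^{n_i}$ and $A_i\in\mathbb R^{p\times n_i}$. The tuples $\delta_1,\delta_2,\dots$ are i.i.d. with an arbitrary law $\mathbb P$. The first $N$ agents solve

$$
\mathcal P_N:\quad \min_{x_1,\dots,x_N\ge0}\ \sum_{i=1}^N c_i^\top x_i
\quad\text{subject to}\quad \sum_{i=1}^N A_ix_i=b, \tag{1}
$$

where vector inequalities are componentwise. Let $J_N$ be the optimal value, with $J_N=+\infty$ if $\mathcal P_N$ is infeasible. The hypothesis of [2] is the following.

*Assumption 1:* For every $N\ge1$, the program $\mathcal P_N$ almost surely has exactly one minimizer. □

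Fix $m\ge1$ and regard $\delta=\delta_{m+1}$ as the new agent. Write $x^\star$ and $x^\star_\delta$ for the minimizers of $\mathcal P_m$ and $\mathcal P_{m+1}$. Theorem 1 of [2] states that, under Assumption 1, if $\varepsilon,\beta\in(0,1)$ satisfy

$$
\sum_{k=0}^{p-1}\binom mk\varepsilon^k(1-\varepsilon)^{m-k}\le\beta, \tag{2}
$$

then

$$
\mathbb P^m\Big\{(\delta_1,\dots,\delta_m):\ \mathbb P\{\delta:\ x^\star_\delta=(x^\star,0)\}\ge1-\varepsilon\Big\}\ge1-\beta. \tag{3}
$$

We work with the probability that the new agent lowers the cost,

$$
V=V(\delta_1,\dots,\delta_m)=\mathbb P\{\delta:\ J_{m+1}<J_m\}.
$$

The point $(x^\star,0)$ is feasible for $\mathcal P_{m+1}$ and has cost $J_m$. When the minimizers are unique, it therefore equals $x^\star_\delta$ exactly when $J_{m+1}=J_m$. Hence, under Assumption 1 and by Fubini's theorem, the inner probability in (3) equals $1-V$ almost surely.

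## III. LINEAR PROGRAMMING RESULTS

### A. The dual problem

The dual of $\mathcal P_N$ is

$$
\mathcal D_N:\quad \max_{\lambda\in\mathbb R^p}\ -b^\top\lambda
\quad\text{subject to}\quad c_i+A_i^\top\lambda\ge0,\quad i=1,\dots,N.
$$

We use the duality theorem in the following form [11, Chapter 4]. If $\mathcal P_N$ has a minimizer, then $\mathcal D_N$ is feasible. If $\mathcal D_N$ is feasible, then its supremum equals $J_N$, whether finite or $+\infty$. In particular, Assumption 1 implies the next assumption, which is all that we need to bound $V$.

*Assumption 2:* For every $N\ge1$, the program $\mathcal D_N$ is almost surely feasible. □

### B. A perturbed dual problem

Let $u_1,u_2,\dots$ be i.i.d. uniform on $(0,1)$ and independent of the agents. The symbols $\Pr$ and $\mathbb E$ refer to the joint law of all the pairs $(\delta_i,u_i)$. For $\eta>0$, define the *slack* of agent $i$ at $\lambda\in\mathbb R^p$ by

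$$
s_i(\lambda)=\eta u_i+\min_{1\le j\le n_i}\,[c_i+A_i^\top\lambda]_j ,
$$

and let $\lambda_N$ be the solution of

$$
\min_{\lambda\in\mathbb R^p}\ b^\top\lambda+\eta\|\lambda\|_2^2
\quad\text{subject to}\quad s_i(\lambda)\ge0,\quad i=1,\dots,N. \tag{4}
$$

The feasible set of (4) is a polyhedron containing that of $\mathcal D_N$, and the objective is strictly convex and coercive. Thus $\lambda_N$ exists and is unique whenever $\mathcal D_N$ is feasible. We suppress the dependence of $s_i$ and $\lambda_N$ on $\eta$. For fixed $n_1,\dots,n_N$, both $J_N$ and $\lambda_N$ are semialgebraic functions of the data, so the events below are measurable.

*Proposition 1:* Let $\eta>0$ and $N>m$. Under Assumption 2, almost surely:

i) at most $p$ of the slacks $s_1(\lambda_N),\dots,s_N(\lambda_N)$ are zero;

ii) if agents $m+1,\dots,N$ all have positive slack at $\lambda_m$, or all have positive slack at $\lambda_N$, then $\lambda_N=\lambda_m$. □

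*Proof:* i) Condition on $\delta_1,\dots,\delta_N$. If $p+1$ agents have zero slack at some $\lambda$, then each of them satisfies $u_i=-\eta^{-1}[c_i+A_i^\top\lambda]_{j_i}$ for some $j_i$. The vector of their $u_i$ then lies in the image of an affine map $\mathbb R^p\to\mathbb R^{p+1}$, which has zero volume. There are only finitely many choices of the agents and of the $j_i$.

ii) In the first case, $\lambda_m$ is feasible, hence optimal, for the program with $N$ agents. In the second case, the two feasible sets coincide near $\lambda_N$. Then $\lambda_N$ is a local minimizer of the program with $m$ agents, and by convexity a global one. ∎

The next proposition is the only link needed between (4) and the original program.

*Proposition 2:* Fix $(\delta_i,u_i)$, $i=1,\dots,m+1$, such that $\mathcal D_m$ is feasible and $J_{m+1}<J_m$. Then $s_{m+1}(\lambda_m)<0$ for all sufficiently small $\eta$. □

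*Proof:* Choose $x$ feasible for $\mathcal P_{m+1}$ with cost $C<J_m$. By duality, choose $\mu$ feasible for $\mathcal D_m$ with $C<-b^\top\mu$. Neither choice depends on $\eta$.

Suppose that $s_{m+1}(\lambda_m)\ge0$. Then all entries of $c_i+A_i^\top\lambda_m$ are at least $-\eta$, for every $i\le m+1$. Multiplying by $x_i\ge0$ and summing, and then comparing $\lambda_m$ with the feasible point $\mu$ in (4), we obtain

$$
-\eta\|x\|_1\ \le\ C+b^\top\lambda_m\ \le\ C+b^\top\mu+\eta\|\mu\|_2^2 .
$$

Since $C+b^\top\mu<0$, this is impossible for small $\eta$. ∎

## IV. THE PROBABILISTIC CAPACITY BOUND

### A. An exact distribution

Let $m\ge p$. Define the *score* of agent $i$ at $\lambda$ by

$$
r_i(\lambda)=\begin{cases}u_i&\text{if } s_i(\lambda)>0,\\ 0&\text{otherwise.}\end{cases}
$$

Let $t$ be the $p$-th smallest of $r_1(\lambda_m),\dots,r_m(\lambda_m)$, counted with multiplicity, and set

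$$
W_\eta=\Pr\big\{r_{m+1}(\lambda_m)\le t\ \big|\ (\delta_i,u_i)_{i\le m}\big\}.
$$

*Proposition 3:* Under Assumption 2, for all $m\ge p$, $\eta>0$ and $\varepsilon\in(0,1)$,

$$
\Pr\{W_\eta>\varepsilon\}=\sum_{k=0}^{p-1}\binom mk\varepsilon^k(1-\varepsilon)^{m-k}.\qquad\square
$$

*Proof:* Let $N>m$. Almost surely, at most $p$ of the scores $r_1(\lambda_N),\dots,r_N(\lambda_N)$ are zero, by Proposition 1(i), and the positive ones are distinct. So there is a unique set $B\subset\{1,\dots,N\}$ of $p$ agents whose scores are strictly below all the others. The pairs $(\delta_i,u_i)$ are i.i.d., and $\lambda_N$ does not depend on their order. Hence $B$ is uniformly distributed over the $p$-element subsets.

We claim that, almost surely,

$$
B\subseteq\{1,\dots,m\}\iff r_i(\lambda_m)>t\ \text{ for all } i=m+1,\dots,N. \tag{5}
$$

The left side gives agents $m+1,\dots,N$ positive scores, hence positive slacks, at $\lambda_N$. The right side does the same at $\lambda_m$. If either side holds, Proposition 1(ii) therefore yields $\lambda_N=\lambda_m$. At this common point, both sides say that each of the last $N-m$ scores exceeds at least $p$ of the first $m$. This proves (5).

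Given the first $m$ pairs, the $N-m$ events on the right of (5) are independent, each with probability $1-W_\eta$. Thus

$$
\mathbb E\big[(1-W_\eta)^{N-m}\big]=\binom mp\Big/\binom Np\qquad\text{for all } N>m. \tag{6}
$$

Now let $U$ be the $p$-th smallest of $u_1,\dots,u_m$. Then $\mathbb E[(1-U)^{N-m}]$ is the probability that the $p$ smallest of $u_1,\dots,u_N$ occur among the first $m$, which is also the right side of (6). So $1-W_\eta$ and $1-U$ have the same moments. They take values in $[0,1]$, so by the Weierstrass approximation theorem they have the same law. Finally, $U>\varepsilon$ means that fewer than $p$ of $u_1,\dots,u_m$ lie in $(0,\varepsilon]$, and the probability of this is the stated sum. ∎

### B. Effect of the new agent

*Theorem 1:* Let $m\ge1$ and $\varepsilon\in(0,1)$. Under Assumption 2,

$$
\mathbb P^m\{V>\varepsilon\}\le\sum_{k=0}^{p-1}\binom mk\varepsilon^k(1-\varepsilon)^{m-k}. \tag{7}
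$$

In particular, under Assumption 1, (3) holds for all $\varepsilon,\beta\in(0,1)$ satisfying (2). □

*Proof:* If $m<p$, the sum equals one, so let $m\ge p$. Fix the first $m$ pairs, with $\mathcal D_m$ feasible, and let $\eta=1/\ell$ for $\ell=1,2,\dots$. By Proposition 2, any new agent that lowers the cost has $r_{m+1}(\lambda_m)=0\le t$ for all large $\ell$. Fatou's lemma, applied to the new pair, gives

$$
V\le\liminf_{\ell\to\infty}W_{1/\ell}.
$$

Hence $V>\varepsilon$ implies $W_{1/\ell}>\varepsilon$ for all large $\ell$. Applying Fatou's lemma to the first $m$ pairs, we get

$$
\mathbb P^m\{V>\varepsilon\}\le\liminf_{\ell\to\infty}\Pr\{W_{1/\ell}>\varepsilon\},
$$

and Proposition 3 gives (7).

Assumption 1 implies Assumption 2, and under it the inner probability in (3) is $1-V$ almost surely. So (2) and (7) give (3). ∎

### C. Comparison with earlier proofs

The proof is shorter than the route through [2] and [3] for three reasons.

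First, we count tight agents instead of support constraints. The perturbation only relaxes the dual constraints, so feasibility is preserved without an interior point. The bound $p$ is then a dimension count, and Proposition 1(ii) needs only that a local minimum of a convex program is global. These two observations supply the structure that [6] takes as a hypothesis.

Second, the scores treat fully supported, partially supported and degenerate programs alike. The single equivalence (5) replaces the separate treatment of these cases in [3], including the ball solutions.

Third, the limit involves only costs. We never identify a dual optimum or show that $\lambda_m$ converges as $\eta\to0$. This removes the analysis of bases and reduced costs in [2], along with any need for a full-rank constraint matrix, a non-degenerate vertex or a unique dual solution.

The weaker hypothesis of (7) is also useful in practice. Assumption 2 holds whenever all costs are non-negative, since $\lambda=0$ is then dual feasible. This covers the numerical example of [2, Section V], which has chi-squared costs and one standard Gaussian column per agent. Assumption 1 fails there: with probability $2^{-N}$ all $N$ columns satisfy $b^\top A_i<0$, and $\mathcal P_N$ is then infeasible.

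## V. CONCLUDING REMARKS

We have proved the capacity bound of [2], under its original assumption and with the same binomial tail, without invoking scenario theory. For the probability of a cost improvement, almost sure dual feasibility for every number of agents is enough.

The argument relies on the dual having $p$ variables however many agents there are. It does not cover local upper limits on the agents' decisions, for which the bound can fail and the a posteriori analysis of [5] is appropriate.
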